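# What the Finite-Differences Reinforcement Learning rule converges to

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Finite-Differences Reinforcement Learning rule of Munos (1996) learns each transition probability of a cell from a different trajectory. We ask what function it computes as the grid is refined, for smooth dynamics whose components do not vanish. Unless each control moves the state along parallel lines, the answer need not be the value function, contrary to the published convergence theorem. For one control and independent random episodes we find the limit almost everywhere: each reinforcement is multiplied by the *square root of the expansion of the tube of trajectories* leading to it. For several controls, updated in independent random sweeps, we prove convergence to the solution of a homogenized Hamilton-Jacobi equation, assuming strong enough discounting and controllability at the boundary. With weak discounting the values can grow exponentially.

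## 1 INTRODUCTION

The Finite-Differences Reinforcement Learning (FDRL) rule of [7] keeps one table entry for each cell, control and exit face. An entry is rewritten only when a trajectory leaves through its face. The transition probabilities of a cell of size $\delta$ are therefore measured at different places, and their sum is $1+O(\delta)$. The discount over one cell is also $1-O(\delta)$, so the two effects compete. Which problem does the rule then solve?

Theorem 3 of [7] asserts that the learned values approach the value function whenever every entry is updated infinitely often. We show that this fails, and we identify the true limit in two models of random exploration. For example, take the single control $\dot x=x$ in a region of the positive orthant of $\mathbb R^n$. Random episodes then yield the value function for the discount factor $\gamma e^{(n-1)/2}$ instead of $\gamma$.

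The later theory [9, 10] gives sufficient conditions for learning with approximate dynamics to converge to the value function. It does not describe the limit when these conditions fail, and we know of no earlier description for FDRL. An algorithm with the same name appears in [8]; our statements concern only the rule printed in [7]. Our proofs use the half-relaxed limits of [1], the random characteristics of upwind schemes as in [3], and a concentration argument adapted from percolation games [5].

*Section 2* recalls the rule. *Section 3* computes the defect of its weights and determines when it vanishes. *Section 4* gives the explicit limit for one control. *Section 5* treats several controls.

## 2 THE CONTROL PROBLEM AND THE LEARNING RULE

Let $O\subset\mathbb R^n$, $n\ge2$, be bounded and open with $C^2$ boundary. Let $U$ be a finite set of controls, $0<\gamma<1$ and $\lambda=-\ln\gamma$. For $\dot x=f(x,v)$, with exit time $\tau$ from $\bar O$, the value function is
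$$V(x)=\sup_{v(\cdot)}\Big[\int_0^\tau\gamma^t r(x(t),v(t))\,dt+\gamma^\tau R(x(\tau))\Big].$$
The data are defined on $\mathbb R^n$. The functions $r(\cdot,v)$ and $R$ are bounded and Lipschitz, and $f(\cdot,v)$ is bounded and $C^2$ with bounded derivatives. Throughout we assume

**(H)** $\ |f_i(x,v)|\ge c>0$ for all $i,x,v$.

Thus each cell has exactly $n$ successors under each control, as in the formulas of [7]. The letters $c,C$ denote positive constants independent of $\delta$, and $\delta$ is always small. Write $s_i=s_i(v)$ for the sign of $f_i$, and put
$$\theta=1/\|f\|_1,\qquad b=\theta f,\qquad p_i=|b_i|.$$

A point of $\Sigma^\delta=\delta\mathbb Z^n\cap O$ is *interior* if its $2n$ neighbours belong to $\Sigma^\delta$. The other points form the *frontier*. The cell of $\xi$ is $\xi+\delta[-\frac12,\frac12]^n$, and its successors are $\xi^i=\xi+\delta s_ie_i$. The Finite-Differences approximation $V^\delta$ equals $R$ on the frontier and satisfies, in the interior,
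$$V^\delta(\xi)=\max_v\Big[\gamma^{\delta\theta}\sum_ip_iV^\delta(\xi^i)+\delta\theta r\Big].$$

FDRL keeps an entry $Q(\xi,v,i)$, initially zero, for each interior $\xi$, control $v$ and index $i$. Its current value is $V_k^\delta(\xi)=\max_v\sum_iQ(\xi,v,i)$ in the interior and $R(\xi)$ on the frontier, extended as a constant on each cell. Suppose a trajectory with control $v$ crosses the cell of $\xi$ from $x$ to $y$ in time $\tau_\xi$ and enters the cell of $\xi^i$. The rule is
$$Q(\xi,v,i)\leftarrow wV_k^\delta(\xi^i)+\rho,$$
$$w=\gamma^{\delta\tau_\xi/\|y-x\|_1}\frac{|y_i-x_i|}{\|y-x\|_1},\qquad \rho=\frac{\delta}{n\|y-x\|_1}\int_0^{\tau_\xi}r\,dt .$$
This is the sum of rules (2) and (3) of [7]. In the factor $1/n$ we read $n$ as the dimension, so that the $n$ entries together count the reinforcement once.

## 3 THE DEFECT OF THE LEARNED WEIGHTS

Let $F_i$ be the face $\{\eta_i=s_i/2\}$ of $[-\frac12,\frac12]^n$. For $\eta\in F_i$ define
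$$\ell(\eta)=\min_j\frac{\frac12+s_j\eta_j}{p_j},\qquad a_i(\eta)=Dp_i\cdot\big(\eta-\tfrac12\ell(\eta)\,b\big).$$
Here $\ell(\eta)$ is the $\|\cdot\|_1$-length of the chord of direction $b$ that ends at $\eta$, and the bracket is its midpoint. For $\boldsymbol\eta=(\eta^1,\dots,\eta^n)\in\prod_iF_i$, the *defect* is
$$\zeta(x,v,\boldsymbol\eta)=\sum_ia_i(\eta^i).$$
These functions are bounded, and Lipschitz in $x$ and in the exit points.

**Lemma 1 (One crossing)** *A crossing that leaves at $\xi+\delta\eta$, $\eta\in F_i$, gives*
$$w=p_i+\delta\,(a_i(\eta)-\lambda\theta p_i)+O(\delta^2),\qquad\rho=\delta\theta r/n+O(\delta^2),\tag{1}$$
*uniformly, with coefficients evaluated at $(\xi,v)$.*

*Proof.* Parametrize the arc by its $\|\cdot\|_1$-length, so that its velocity is $b$. Its coordinates are monotone, so its length is $\|y-x\|_1$. After division by this length, the quantities $|y_i-x_i|$, $\tau_\xi$ and $\int r\,dt$ are the averages of $p_i$, $\theta$ and $\theta r$ along the arc.

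Followed backwards, the arc is $y-sb(\xi,v)+O(\delta^2)$. By (H) its length is $\delta\ell(\eta)+O(\delta^2)$. Its barycentre is therefore $\xi+\delta(\eta-\frac12\ell(\eta)b)+O(\delta^2)$, and Taylor's formula gives (1). ∎

The $n$ weights of a cell thus add up to $1+\delta(\zeta-\lambda\theta)+O(\delta^2)$. Call a run *complete* if it updates every entry infinitely often. In the next theorem $k$ counts updates, and norms are maxima over $\Sigma^\delta$.

**Theorem 1 (When the rule is consistent)**

*(i) If every $b(\cdot,v)$ is locally constant on $O$, then every complete run satisfies $\limsup_k\|V_k^\delta-V^\delta\|\le C\delta$.*

*(ii) Otherwise there are reinforcements $r,R$, independent of $x$ and with $V\equiv1$, and complete runs such that*
$$\liminf_{\delta\to0}\ \limsup_{k\to\infty}\|V_k^\delta-V\|>0 .$$

*Proof.* (i) Here $a_i=0$, so $w=\gamma^{\delta\theta}p_i+O(\delta^2)$. Also $\|V^\delta\|\le C$. Once all entries have been written, the error $\|V_k^\delta-V^\delta\|$ is at most $C\delta^2$ plus $1-c\delta$ times the largest error at the times when the current entries were written. The errors are therefore bounded. Those times tend to infinity, so the upper limit $e$ of the errors satisfies $e\le(1-c\delta)e+C\delta^2$.

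(ii) We first show that $\zeta$ does not vanish identically over $O$. If it did, each $a_i$ would be constant on $F_i$. When $\ell$ is not affine on $F_i$, this forces $Dp_i\cdot b=0$, then $\partial_jp_i=0$ for $j\ne i$, and hence $Dp_i=0$.

For $n\ge3$, $\ell$ is never affine on $F_i$, since it vanishes on two facets of $F_i$ without being zero. For $n=2$, it has a kink on $F_i$ when $p_i>\frac12$. Then $Dp_1=-Dp_2$ vanishes on $\{p_1\ne\frac12\}$. It also vanishes in the interior of $\{p_1=\frac12\}$, hence everywhere by continuity. In both cases every $b(\cdot,v)$ would be locally constant.

So $\zeta_0=\zeta(x_0,v_0,\boldsymbol\eta)\ne0$ for some $x_0\in O$, some $v_0$, and some points $\eta^i$ in the relative interiors of the faces. Take $R=1$, $r(\cdot,v_0)=\lambda$, and $r(\cdot,v)=-L$ for $v\ne v_0$, with $L$ large. Then $V\equiv1$.

Update the entries cyclically, using in every cell the exit points $\boldsymbol\eta$ for $v_0$ and any fixed exit points for the other controls. The weights are then fixed and define a monotone operator
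$$S\phi(\xi)=\max_v\sum_i[w\phi(\xi^i)+\rho].$$
Suppose that $\overline V=\limsup_kV_k^\delta$ and $\underline V=\liminf_kV_k^\delta$ tend uniformly to $1$ along a sequence $\delta\to0$. They satisfy $\overline V\le S\overline V$ and $\underline V\ge S\underline V$ at interior points.

A maximum point $\xi$ of $\overline V-|\cdot-x_0|^2$ tends to $x_0$ and satisfies $\overline V(\xi^i)\le\overline V(\xi)+o(\delta)$. By (1),
$$0\le\max_v\,[\theta(r-\lambda)+\zeta](x_0,v)=\zeta_0,$$
where the equality holds for large $L$. A minimum point of $\underline V+|\cdot-x_0|^2$ likewise gives $\zeta_0\le0$. This is a contradiction. ∎

The defect does not average out when the exit points are uniform. To express its mean, let $Y_1,\dots,Y_n$ be independent and uniform on $(0,1)$, and set
$$N(q)=\exp\,\mathbb E\ln\max_j\frac{|q_j|}{Y_j}.$$
This is the gauge of the zeroth radial mean body of the cube, introduced in convex geometry by Gardner and Zhang [4]. In the plane, $N(q)=q_1e^{1+q_2/(2q_1)}$ for $q_1\ge q_2>0$.

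**Theorem 2 (The mean defect is half a divergence)** *If each $\eta^i$ is uniform on $F_i$, then $\mathbb E\zeta=\theta\kappa$, where*
$$\kappa=\tfrac12\,N(f)\operatorname{div}\frac f{N(f)}.\tag{2}$$

*Proof.* For $q$ with positive coordinates, differentiation under the expectation gives
$$\partial_i\ln N(q)=\frac1{q_i}\,\mathbb P\Big(\frac{q_i}{Y_i}=\max_j\frac{q_j}{Y_j}\Big)=\int_0^{1/q_i}\prod_{j\ne i}(1-sq_j)^+\,ds .$$
At $q=p$ the integrand is $\mathbb P(\ell(\eta^i)>s)$, and $\ell(\eta^i)\le1/p_i$. The mean chord lengths of the $n$ faces therefore form a gradient:
$$\mathbb E\,\ell(\eta^i)=\partial_i\ln N(p).$$
Since $\mathbb E\eta^i=s_ie_i/2$ and $N(p)=N(b)$, we get
$$2\,\mathbb E\zeta=\operatorname{div}b-\sum_i\partial_i\ln N(p)\;b\cdot Dp_i=N(b)\operatorname{div}\frac b{N(b)} .$$
Finally, $b/N(b)=f/N(f)$ and $N(b)=\theta N(f)$. ∎

In particular $\kappa$ is Lipschitz. We call a random exit point *fair* if it has density $1+O(\delta)$ on its face $F_i$, uniformly over the entries. For fair exit points, the mean weights $\bar w_i$ satisfy
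$$\bar w_i=p_i+O(\delta),\qquad Z:=\sum_i\bar w_i=1+\delta\theta(\kappa-\lambda)+O(\delta^2).\tag{3}$$

## 4 THE LIMIT FOR ONE CONTROL

In this section there is one control, with flow $\Phi_t$. Fix an open box $B\supset\bar O$ with sides parallel to the axes. Episodes start at independent points with a positive Lipschitz density $m$ on $\bar B$, and run until they leave $B$. The rule is applied on-line at each complete crossing of an interior cell, and $k$ counts episodes.

**Theorem 3 (The square-root law)** *Suppose that the trajectory $x(t)=\Phi_t(x)$ from $x\in O$ first meets $\partial O$ transversally, at time $\tau$. Put*
$$A(t)=\det D\Phi_t(x)\,\frac{N(f(x))}{N(f(x(t)))},$$
$$W(x)=\int_0^\tau\gamma^t\sqrt{A(t)}\;r(x(t))\,dt+\gamma^\tau\sqrt{A(\tau)}\;R(x(\tau)).$$
*Then, for every $\gamma\in(0,1)$,*
$$\limsup_{k\to\infty}\ \big(\mathbb E\,|V_k^\delta(x)-W(x)|^2\big)^{1/2}\le C_x\sqrt\delta .$$

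The transversality condition holds for almost every $x$, by Sard's theorem applied to $(y,t)\mapsto\Phi_{-t}(y)$ on $\partial O\times\mathbb R$. The factor $A(t)$ is the growth of the cross-section of a thin tube of trajectories, measured as volume per unit of $N$-length. The limit does not depend on $m$.

We need a standard estimate on random characteristics (compare [3]).

**Lemma 2 (Random characteristics)** *Fix a control. Let $X'=b(X)$, $X(0)=x\in O$, first meet $\partial O$ at $s^*$, transversally. Let a Markov chain $(\xi_l)$ move from $\xi$ to $\xi^i$ with probability $p_i(\xi)+O(\delta)$, and let $\sigma$ be its first index outside the interior of $\Sigma^\delta$. Then $\sigma\le C/\delta$, and both*
$$\Delta=\max_{l\le C/\delta}|\xi_l-X(\delta l)|\quad\text{and}\quad|\delta\sigma-s^*|$$
*have $L^2$ norm at most $C_x(\sqrt\delta+|\xi_0-x|)$.*

*Proof.* The coordinates of the chain are monotone, which bounds $\sigma$. Its steps have size $\delta$ and conditional mean $\delta b+O(\delta^2)$, so the inequalities of Doob and Gronwall bound $\Delta$.

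By transversality, $\operatorname{dist}(X(s),\partial O)\ge c_x|s-s^*|$ on $[0,s^*+c_x]$, and $X(s)$ is outside $O$ on the part after $s^*$. Hence $|\delta\sigma-s^*|\le C_x(\Delta+\delta)$ when $\Delta$ is small. For other values of $\Delta$, the same bound follows from $\delta\sigma\le C$. ∎

*Proof of Theorem 3.*

**Step 1: the exit points are fair.** Write the initial point of an episode as $\Phi_{-t}(y)$, with $y$ on the exit face $i$ of a given cell. The probability of crossing that cell completely and leaving at $y$ has density
$$|f_i(y)|\int_{t_0(y)}^{t_1(y)}m(\Phi_{-t}y)\det D\Phi_{-t}(y)\,dt .$$
Here $t_0$ and $t_1$ are the backward exit times from the cell and from $B$. By (H), $t_0=O(\delta)$, while $t_1$ is Lipschitz and bounded below near $\bar O$. The density is thus within $O(\delta)$ of a positive Lipschitz function of $y$. So each entry is updated with positive probability, and, conditionally on an update, its exit point is fair.

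**Step 2: expansion over paths.** Extend the independent episodes to all indices in $\mathbb Z$. Let $\xi_0$ be the centre of the cell of $x$. Consider the paths $\pi=(\xi_0,\dots,\xi_l)$, $l\ge1$, that step to a successor each time and have $\xi_0,\dots,\xi_{l-1}$ interior. Their lengths are at most $C/\delta$, and each edge corresponds to an entry.

Let $k_1$ be the last episode up to $k$ that updates the first edge. Let $k_{j+1}$ be the last episode *strictly before* $k_j$ that updates edge $j+1$. Let $(w_j,\rho_j)$ be the coefficients that episode $k_j$ gives to edge $j$.

When episode $k_j$ reads the value of $\xi_j$, it has not yet crossed that cell, because its coordinates are monotone. Unfolding the rule therefore gives
$$V_k^\delta(\xi_0)=\sum_\pi w_1\cdots w_{l-1}\big(\rho_l+w_lR(\xi_l)\mathbf 1_{\{\xi_l\text{ frontier}\}}\big),\tag{4}$$
provided that all the indices $k_j$ are positive. For fixed $\delta$ this event has probability tending to $1$ as $k\to\infty$, and both sides of (4) are bounded. It suffices to study the right side.

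**Step 3: replacing the weights by their means.** Fix $\pi$ and scan the episodes backwards from $k$. The $k_j$ are successive stopping times, each being the next occurrence of a fixed event. Hence the episodes $k_1,k_2,\dots$ are independent, and each has the conditional law found in Step 1.

By (1) and (H), each weight along $\pi$ is its mean times $1+\varepsilon_j$, where the $\varepsilon_j$ are independent, centred and $O(\delta)$. Consequently
$$\mathbb E\Big(\prod_j(1+\varepsilon_j)-1\Big)^2\le(1+C\delta^2)^{C/\delta}-1\le C\delta .\tag{5}$$

Let $\hat{\mathbb E}$ refer to the chain with transition probabilities $\bar w_i/Z$, continued with the $p_i$ outside the interior. Put $\Gamma_l=\prod_{j<l}Z(\xi_j)$, which is at most $C$ for $l\le\sigma$. The product of the mean weights along a path is $\Gamma_l$ times its probability under this chain. Minkowski's inequality needs no independence between different paths. With (1), (4) and (5) it gives
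$$V_k^\delta(\xi_0)=\hat{\mathbb E}\Big[\sum_{l<\sigma}\delta\,\Gamma_l\,(\theta r)(\xi_l)+\Gamma_\sigma R(\xi_\sigma)\Big]+O_{L^2}(\sqrt\delta).$$

**Step 4: the limit.** By (3) and Lemma 2, this expectation is within $C_x\sqrt\delta$ of
$$\int_0^{s^*}\Gamma(s)(\theta r)(X(s))\,ds+\Gamma(s^*)R(X(s^*)),\qquad\Gamma(s)=\exp\int_0^s[\theta(\kappa-\lambda)](X(s'))\,ds' .$$
Return to physical time by $dt=\theta\,ds$. Liouville's formula and (2) give $\int_0^t\kappa(x(t'))\,dt'=\frac12\ln A(t)$. Hence $\Gamma=\gamma^t\sqrt{A(t)}$. ∎

**Remark:** if $f(x)=x$ near $\bar O\subset(0,\infty)^n$, then $A(t)=e^{(n-1)t}$. For $r=0$ and $R(x)=\|x\|_1^\lambda$ near $\bar O$, the value function is the smooth function $\|x\|_1^\lambda$. The rule learns $e^{(n-1)\tau(x)/2}\|x\|_1^\lambda$, although all trajectories in $O$ are straight and all observations are exact.

## 5 THE LIMIT FOR SEVERAL CONTROLS

The values of different controls in a cell differ by $O(\delta)$, and so do the fluctuations of their weights. The upward bias of a maximum of noisy estimates [12] can therefore survive in the limit, and we must keep track of the law of the defect.

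We study *sweeps*. In sweep $k$, every entry is rewritten from the values $V_{k-1}^\delta$, using one crossing with a fair exit point. All exit points are independent, and their laws do not depend on $k$. FDRL produces these values when it updates the even and odd lattice points alternately: after pass $k$, the points just updated hold $V_k^\delta$.

For Lemmas 3 and 4 and Theorem 4 we assume:

**(S)** $\zeta(x,v,\boldsymbol\eta)<\lambda\theta(x,v)$ for all $x\in\bar O$, $v$ and $\boldsymbol\eta$. This holds when $\gamma$ is small enough.

**(B)** At each point of $\partial O$, some control points strictly inward and some control points strictly outward.

Fix $x\in\bar O$, $u\in\mathbb R$ and $g\in\mathbb R^U$. With independent uniform exit points $\boldsymbol\eta_{k,j,v}$, define functions on $\mathbb Z^n$ by $h_0=0$ and
$$h_k(j)=\max_v\Big[g_v+u\,\zeta(x,v,\boldsymbol\eta_{k,j,v})+\sum_ip_i(x,v)\,h_{k-1}(j+s_ie_i)\Big].\tag{6}$$
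Put $m_T=\mathbb Eh_T(0)$.

**Lemma 3 (The effective Hamiltonian)** *The limit $G(x,u,g)=\lim_Tm_T/T$ exists, and for all real $\beta$,*
$$0\le G-\frac{m_T}T\le C|u|\sqrt{\frac{\ln 2T}T},\qquad\mathbb Ee^{\beta(h_T(0)-m_T)}\le e^{C\beta^2u^2T}.\tag{7}$$
*The function*
$$H(x,u,q)=G\big(x,u,(\theta\,(f\cdot q+r-\lambda u))_{v\in U}\big)$$
*is continuous and has the following properties.*

*(a) $H(x,u,q)\ge\max_v\theta\,[f\cdot q+r-(\lambda-\kappa)u]$.*

*(b) $u\mapsto H(x,u,q)+cu$ is nonincreasing.*

*(c) For bounded $u$, there is a modulus of continuity $\omega$ such that*
$$|H(x,u,q)-H(y,u,q')|\le C|q-q'|+C|q||x-y|+\omega(|x-y|).$$

*Proof.* One step of (6) is a monotone convex map that commutes with adding constants. In particular it is nonexpansive in the supremum norm. Changing all the exit points of one step changes $h_T(0)$ by at most $C|u|$. The bounded differences inequality [6] then gives the exponential estimate in (7).

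By translation invariance, $\mathbb Eh_k(j)=m_k$ for all $j$. Jensen's inequality, conditionally on the later steps, gives $m_{k+T}\ge m_k+m_T$. So $G$ exists and equals $\sup_Tm_T/T$.

In the other direction,
$$h_{k+T}(0)\le\max_{\|j\|_\infty\le T}h_k(j)+h',$$
where $h'$ is a copy of $h_T(0)$ independent of $h_k$. For $\beta>0$, iteration gives
$$e^{\beta m_{lT}}\le\mathbb Ee^{\beta h_{lT}(0)}\le\big[(2T+1)^ne^{\beta m_T+C\beta^2u^2T}\big]^l .$$
Letting $l\to\infty$ and optimizing in $\beta$ completes (7). This part follows the pattern of [5, Theorem 2.3], which treats deterministic moves.

Property (a) follows from $G\ge m_1$ and Theorem 2. Property (b) follows from (S) and monotonicity. Moreover $h_T(0)/T$, and hence $G$, is uniformly Lipschitz in $(u,g)$.

It remains to vary $x$ at fixed $(u,g)$. We have $|h_k-k\max_vg_v|\le C|u|k$ and $\sum_ip_i=1$. Replacing $x$ by $y$ therefore introduces an error of at most $C|u|T|x-y|$ in each of the first $T$ steps. By (7),
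$$|G(x,u,g)-G(y,u,g)|\le C|u|\inf_T\Big(T|x-y|+\sqrt{\ln(2T)/T}\Big),$$
uniformly in $g$. This proves continuity and (c). ∎

We use viscosity solutions, with $C^2$ test functions $\phi$.

- A *subsolution* is a bounded upper semicontinuous $\overline W$ on $\bar O$ such that $H(x,\overline W,D\phi)\ge0$ at each local maximum $x$ of $\overline W-\phi$ for which $x\in O$ or $\overline W(x)>R(x)$.
- A *supersolution* is a bounded lower semicontinuous $\underline W$ on $O$ such that $H(x,\underline W,D\phi)\le0$ at each local minimum $x$ of $\underline W-\phi$, and whose lower limit at each boundary point is at least $R$.
- A *solution* is a supersolution that is also the restriction to $O$ of a subsolution.

**Lemma 4 (Comparison)** *Every subsolution $\overline W$ and every supersolution $\underline W$ satisfy $\overline W\le\underline W$ in $O$.*

*Proof.* We use the inward shift of Soner [11]. By (a), every proximal subgradient $q$ of $\underline W$ satisfies $b(x,v)\cdot q\le C$ for all $v$. For a lower semicontinuous function and a Lipschitz field, this implies that $\underline W(X(s))-Cs$ is nonincreasing along each orbit of $b(\cdot,v)$ in $O$ [2, Section 4.6].

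Extend $\underline W$ to $\bar O$ by its lower limit. Suppose that $\overline W-\underline W$ has a maximum $\mu>0$, attained at $x_0$. Let $X$ be the orbit from $x_0$ of a control $v$, chosen strictly inward if $x_0\in\partial O$. Then $\underline W(X(\varepsilon))\le\underline W(x_0)+C\varepsilon$ for small $\varepsilon$. At a boundary point, this follows by passing to the limit from interior points that realize the lower limit.

Let $(x,y)$ maximize, over $\bar O\times\bar O$,
$$\overline W(x)-\underline W(y)-|z|^2-|x-x_0|^2,\qquad z=\frac{y-x-(X(\varepsilon)-x_0)}\varepsilon .$$
The pair $(x_0,X(\varepsilon))$ shows that the maximum is at least $\mu-C\varepsilon$. Thus $|y-x|=O(\varepsilon)$. Semicontinuity then gives, as $\varepsilon\to0$,
$$z\to0,\quad x,y\to x_0,\quad\overline W(x)\to\overline W(x_0),\quad\underline W(y)\to\underline W(x_0).$$
It follows that $y=x+\varepsilon(b(x_0,v)+o(1))$ lies in $O$. If $x_0\in\partial O$, then also $\overline W(x)>R(x)$, since $\overline W(x_0)\ge R(x_0)+\mu$.

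Both viscosity inequalities therefore apply. With $q=-2z/\varepsilon$ we have $|q||x-y|\to0$, and (b), (c) give
$$0\le H(x,\overline W(x),q+2(x-x_0))-H(y,\underline W(y),q)\le-c\mu+o(1).$$
This is a contradiction. ∎

**Theorem 4 (Convergence of the sweeps)** *Under (H), (S) and (B), the equation $H(x,W,DW)=0$ with boundary data $R$ has a unique solution $W$. It is deterministic and continuous in $O$. For every compact $K\subset O$,*
$$\sup_K|V_k^\delta-W|\longrightarrow0\quad\text{in probability, as }\delta\to0\text{ and }k\delta\to\infty .$$
*If $\kappa(x,v)>0$ for some $x\in O$ and some $v$, then $W\ne V$ for the data $r=\lambda$, $R=1$.*

*Proof.*

**Step 1: stationary values.** Write $V_k^\delta=S_kV_{k-1}^\delta$, where $S_k$ sets the frontier values to $R$. Extend the independent operators $S_k$ to $k\in\mathbb Z$. By (1) and (S), they are monotone, contract by the factor $1-c\delta$, and preserve a ball $\|\phi\|\le M$ with $M$ independent of $\delta$.

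Hence $V_k^*=\lim_{l\to\infty}S_k\cdots S_{-l}0$ exists and is stationary, and $\|V_k^\delta-V_k^*\|\le2Me^{-c\delta k}$. It suffices to prove that $V_0^*\to W$ locally uniformly, almost surely, along any summable sequence of steps $\delta$.

Set
$$\overline V=\max_{k\le0}(V_k^*+\delta^2k),\qquad\underline V=\min_{k\le0}(V_k^*-\delta^2k),$$
so that $\underline V\le V_0^*\le\overline V$. The extrema are attained in $I=[-2M\delta^{-2},0]$. For any $T\ge1$, let $P_k=S_k\cdots S_{k-T+1}$. Since $V^*_{k-T}\le\overline V+\delta^2(T-k)$, and similarly for $\underline V$, we obtain
$$\overline V\le\max_{k\in I}P_k\overline V+\delta^2T,\qquad\underline V\ge\min_{k\in I}P_k\underline V-\delta^2T.\tag{8}$$

**Step 2: consistency over a block.** The successive conditional distribution functions of a fair exit point transform it into a uniform point at distance $O(\delta)$. Since $a_i$ is Lipschitz, (1) remains true with this uniform point. Draw exit points for all cells of $\delta\mathbb Z^n$, and let $\tilde P_k$ be the block operator with no frontier. Take $T=\lceil\delta^{-1/4}\rceil$.

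We claim that almost surely, for every $\phi\in C^2$ and all sequences $\Sigma^\delta\ni\xi\to x$, $\varepsilon\to0$ and $k\in I$,
$$\tilde P_k(\phi+\varepsilon)(\xi)=\phi(\xi)+\varepsilon+\delta T\,[H(x,\phi(x),D\phi(x))+o(1)].\tag{9}$$

Write the iterate after $l$ sweeps as $\phi+\varepsilon+\delta\tilde h_l$. Only points within distance $\delta T$ of $\xi$ matter. At these points (1) gives
$$\tilde h_l=\max_v\Big[b\cdot D\phi+\theta r+(\zeta-\lambda\theta)(\phi+\varepsilon)+\sum_ip_i\tilde h_{l-1}(\cdot+\delta s_ie_i)\Big]+O\big(\delta(1+\|\tilde h_{l-1}\|)\big).$$
In particular $\tilde h_l=O(T)$. Freezing the coefficients at $\xi$ costs $O(\delta T^2)=o(1)$ per step. Thus $\tilde h_T(\xi)=h_T(0)+o(T)$, where $h$ solves (6) at $\xi$ with
$$u=\phi(\xi)+\varepsilon,\qquad g_v=\theta\,(f\cdot D\phi(\xi)+r-\lambda u).$$

For fixed $(u,g)$, (7) gives $\mathbb P(|h_T(0)-m_T|>T^{3/4})\le2e^{-c\sqrt T}$. There are $O(\delta^{-n-2})$ pairs $(\xi,k)$. By the Borel-Cantelli lemma and (7), almost surely $h_T(0)/T-G(\xi,u,g)\to0$ uniformly over these pairs, for all rational $(u,g)$. The Lipschitz bound in $(u,g)$ makes this convergence locally uniform in $(u,g)$. Continuity of $H$ gives (9).

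**Step 3: the viscosity inequalities.** Following [1], let $\overline W(x)$ and $\underline W(x)$ be the upper limit of $\overline V(\xi)$ and the lower limit of $\underline V(\xi)$ as $\delta\to0$ and $\xi\to x$.

Suppose that $\overline W-\phi$ has a strict local maximum, equal to $0$, at $x$. Along a subsequence there are points $\xi\to x$ and numbers $\varepsilon\to0$ such that $\overline V\le\phi+\varepsilon$ in a fixed neighbourhood of $x$, with equality at $\xi$.

If $x\in O$, the block starting from $\xi$ meets no frontier point, so
$$P_k\overline V(\xi)\le\tilde P_k(\phi+\varepsilon)(\xi).$$
If $x\in\partial O$ and $\phi(x)>R(x)$, the same inequality follows by induction over the block. Indeed, the iterates without frontier equal $\phi(x)+o(1)$, and so exceed $R$ at the frontier points involved.

In either case (8) and (9) give $H(x,\phi(x),D\phi(x))\ge0$. Thus $\overline W$ is a subsolution. The symmetric argument gives the supersolution inequality for $\underline W$ in $O$.

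**Step 4: the boundary values.** Apply (8) with $T=1$. For every control and every interior $\xi$,
$$\underline V(\xi)\ge\sum_ip_i\underline V(\xi^i)-C\delta,$$
while $\underline V=R$ on the frontier. For $y\in O$ near $x\in\partial O$, choose a control that is strictly outward at $x$. Iterating the last inequality along its chain and using Lemma 2 gives $\underline W(y)\ge R(X(s^*))-Cs^*$. As $y\to x$, we have $s^*\to0$. So $\underline W$ is a supersolution.

By construction $\underline W\le\overline W$, and Lemma 4 gives equality in $O$. This proves existence, continuity and locally uniform convergence. Lemma 4 also gives uniqueness, so the limit depends neither on the samples nor on the sequence of steps.

Finally, $r=\lambda$ and $R=1$ give $V\equiv1$. If $\kappa(x,v)>0$, then $H(x,1,0)>0$ by (a), so the constant $1$ is not a solution. ∎

Some restriction on the discount is necessary.

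**Theorem 5 (Divergence)** *Assume (H), $r\ge0$ and $R>0$. Suppose that, at some $x_0\in O$, the origin is interior to the convex hull of $\{f(x_0,v):\kappa(x_0,v)>\lambda\}$. Then, on every sufficiently fine grid, $\max_\xi\mathbb EV_k^\delta(\xi)$ grows exponentially with the number $k$ of sweeps.*

*Proof.* Let $\bar S\phi(\xi)=\max_v\sum_i\bar w_i\phi(\xi^i)$. Independence and Jensen's inequality give $\mathbb EV_k^\delta\ge\bar S\,\mathbb EV_{k-1}^\delta$ at interior points.

Take $\phi=(\varepsilon^2-|\cdot-x_0|^2)^+$, with $\varepsilon$ small and fixed. Wherever $\phi(\xi)>0$, some control has both $\theta(\kappa-\lambda)\ge c$ and $b\cdot(x_0-\xi)\ge c|x_0-\xi|$. Since $\phi$ lies above its defining quadratic, (3) gives there
$$\bar S\phi\ge\phi+c\delta\,(\phi+|\xi-x_0|)-C\delta^2\ge(1+c'\delta)\phi .$$
The learned values are nonnegative, and all are positive after $k_0=O(1/\delta)$ sweeps. By induction, $\mathbb EV_k^\delta\ge\alpha(1+c'\delta)^{k-k_0}\phi$ for some $\alpha>0$. ∎

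For example, let $f(x,v)=x-z_v$ near $\bar O$, where the $z_v$ are the corners of the box $B$. Then (B) holds and $\kappa=(n-1)/2$. With $r=\lambda$ and $R=1$, the sweeps converge to a wrong function for small $\gamma$. Their mean diverges for $\gamma>e^{-(n-1)/2}$.

**Remark:** the rule has a simple repair. Store the ratio $|y_i-x_i|/\|y-x\|_1$ with each entry, and divide $\sum_iQ(\xi,v,i)$ by the sum of the $n$ ratios. The weights remain $p_i+O(\delta)$, and their sum becomes $1-\lambda\theta\delta+O(\delta^2)$. Under (H) and (B), the proof of Theorem 4 then applies with $\zeta=\kappa=0$, for every $\gamma\in(0,1)$. The limit equation is $\max_v\theta[f\cdot DW+r-\lambda W]=0$, which is the Hamilton-Jacobi-Bellman equation.

## 6 CONCLUSION

Learning the transition probabilities face by face changes the discount rate at leading order, by an amount whose mean is $\frac12N(f)\operatorname{div}(f/N(f))$. For one control and random episodes this gives the square-root law. For several controls and random sweeps, under (S) and (B), it gives a homogenized equation. Normalizing the weights removes the defect.

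We have not treated dynamics whose components change sign, or on-line exploration with several controls. The exact stability threshold, between condition (S) and that of Theorem 5, also remains open.
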